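# An elementary proof of convergence for time-dependent Uno's C-index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-dependent Uno's C-index measures how well a survival model ranks individuals when the data are right-censored and hazards need not be proportional. Faruk, Palczewski and Aivaliotis established its almost sure convergence by estimating covering numbers and applying a uniform law of large numbers for U-statistics. We derive their theorem from one variance bound and one two-sided inequality, without quoting any law of large numbers. The proof shows that the estimator of the censoring distribution need not be monotone, right-continuous or truncated away from zero. The same argument covers the discrete-time and unweighted versions of the index.

**Keywords:** discrimination measures, censoring, time-dependent Uno's C-index, almost sure convergence

## 1 Introduction

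Survival models have become much more flexible since Cox introduced the proportional hazards model [1]. Many of those now in use produce survival curves that cross, so which of two individuals is at greater risk depends on when they are compared. Harrell's concordance index (C-index) [2] assigns a single risk score to each individual and cannot reflect this. Antolini et al. [3] therefore proposed time-dependent concordance, which compares two predicted curves at the earlier of the two event times.

Censoring is a second difficulty. An index computed from the pairs whose order is observed has a limit that depends on the censoring distribution. Uno et al. [4] removed this dependence from Harrell's C-index by inverse probability of censoring weighting (IPCW), and Gerds et al. [5] allowed the weights to depend on covariates. Faruk et al. [6] applied IPCW to Antolini's measure and named the result time-dependent Uno's C-index. Their main theorem [6, Theorem 2] states that it converges almost surely to a concordance probability that does not involve censoring. Because the weights are estimated from the test data, they prove convergence uniformly over a class of monotone weight functions. This requires a theorem of Nolan and Pollard [7] and the verification of three conditions on covering numbers.

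We know of no other proof of this theorem in the literature, but shorter arguments exist for convergence in probability of related estimators. Ahuja and van der Schaar [8] combine a law of large numbers with Slutsky's lemma. Closest to our setting, Wang et al. [9, Proposition 4.2] treat a group-wise IPCW C-index, arguing that uniformly consistent weights may be replaced by the exact ones. Farahmand et al. [10] bound the error of this replacement explicitly for averages over single individuals. Gandy and Matcham [11] handle unweighted indices with time-varying scores through the asymptotic normality of U-statistics. The replacement argument, which we call the plug-in argument, adapts readily to the theorem of Faruk et al. It then leaves the almost sure limit to the strong law for U-statistics of Hoeffding [12] and Berk [13].

This paper gives a proof that needs neither the uniform law nor the strong law for U-statistics. The numerator and the denominator of the index are sums of non-negative terms. Each of them increases when individuals are added with the weights held fixed, and also when the weights are increased. A single inequality therefore traps it between two exactly weighted sums whose sample sizes are perfect squares. Along the squares, a crude variance bound already gives almost sure convergence.

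The devices involved are classical. Passing to the squares goes back to Rajchman's strong law (see Chung [14, Theorem 5.1.2]), and using non-negativity to fill the gaps in a subsequence is familiar from Etemadi [15]. The IPCW identity is the one used in [4, 6], and the comparison with exact weights comes from the plug-in argument. Our contribution is to make that comparison multiplicative, so that it merges with the filling of gaps into one step.

Section 2 defines the measures and states the results. Section 3 compares the proof with the earlier ones. All proofs are in Appendix A, and that of the main theorem is contained entirely in Appendix A.1.

## 2 Discrimination measures

We follow the setting of [6]. Individual $i$ has a covariate vector $Z_i$, an event time $T_i\ge 0$ and a censoring time $D_i\ge 0$. The observed time is $X_i=T_i\wedge D_i=\min(T_i,D_i)$. A survival model is a fixed measurable function $S(t;z)$ with values in $[0,1]$, and $T_{max}$ is a fixed cut-off time. A model fitted to independent training data is covered by conditioning on those data. The assumptions on the test data are:

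**(R1):** the triples $(Z_i,T_i,D_i)$, $i\ge1$, are independent and identically distributed;

**(R2):** $D_i$ is independent of $(Z_i,T_i)$ and has tail function $G(t)=\mathbb P[D_i>t]$.

We write $\widehat G_n$ for an estimator of $G$, which may depend on the test data in any way. The indicator of an event $E$ is $I_E$, and $\sum_{i\ne j}^n$ runs over ordered pairs of distinct indices in $\{1,\dots,n\}$. A summand containing a vanishing indicator is taken to be zero, so weights are only evaluated on $[0,T_{max})$.

### 2.1 Existing Discrimination Measures

The quantity to be estimated is the concordance probability

$$
\mathrm C=\mathbb P\big[S(T_1;Z_1)<S(T_1;Z_2)\,\big|\,T_1<T_2,\ T_1<T_{max}\big]. \tag{1}
$$

For this to be defined, the conditioning event must have positive probability, which we assume throughout. Time-dependent concordance [3], truncated at $T_{max}$, is

$$
\widehat{\mathrm C}_n=\frac{\sum_{i\ne j}^n I_{\{T_i<D_i\}}\,I_{\{S(T_i;Z_i)<S(T_i;Z_j)\}}\,I_{\{T_i<X_j,\,T_i<T_{max}\}}}{\sum_{i\ne j}^n I_{\{T_i<D_i\}}\,I_{\{T_i<X_j,\,T_i<T_{max}\}}}. \tag{2}
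$$

Time-dependent Uno's C-index [6] is its weighted counterpart

$$
\widehat{\mathrm C}^w_n=\frac{\sum_{i\ne j}^n I_{\{T_i<D_i\}}\,I_{\{S(T_i;Z_i)<S(T_i;Z_j)\}}\,I_{\{T_i<X_j,\,T_i<T_{max}\}}\,\widehat G_n^{-2}(T_i)}{\sum_{i\ne j}^n I_{\{T_i<D_i\}}\,I_{\{T_i<X_j,\,T_i<T_{max}\}}\,\widehat G_n^{-2}(T_i)}. \tag{3}
$$

### 2.2 Convergence of Time-Dependent Uno's C-index

The main theorem is stated below and proved in Appendix A.1.

**Theorem 1 (Convergence of Time-Dependent Uno's C-index).** *Let (R1–R2) hold and let $G\ge\epsilon$ on $[0,T_{max})$ for some $\epsilon>0$. Suppose that*

$$
\sup_{t\in[0,T_{max})}\big|\widehat G_n(t)-G(t)\big|\to0\quad\text{a.s.}
$$

*Then, with probability one, $\widehat{\mathrm C}^w_n$ is well defined for all large $n$ and converges to $\mathrm C$.*

**Remark 1.** Let $\mathcal G_\epsilon$ be the class of non-increasing, right-continuous functions $g:[0,T_{max})\to[\epsilon,1]$ with $g(0)=1$. Theorem 2 of [6] is the case of Theorem 1 in which $G$ and every $\widehat G_n$ belong to $\mathcal G_\epsilon$. Neither result assumes continuous distributions, so ties are allowed.

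**Remark 2.** The condition on $G$ says only that $G(T_{max}-)>0$. The constant $\epsilon$ need not be known, and no lower bound has to be imposed on $\widehat G_n$ (compare [6, Remarks 2 and 5]). Truncation is still permitted: if $a_n\le G(T_{max}-)$, then $\max(\widehat G_n,a_n)$ is at least as close to $G$ as $\widehat G_n$ is. These comments also apply to Uno's original C-index with a fixed risk score $\mu(z)$, which is (3) with $S(t;z)=1/(1+e^{\mu(z)})$.

**Remark 3.** The proof evaluates $G$ and $\widehat G_n$ only at event times smaller than $T_{max}$. In discrete time, the interval $[0,T_{max})$ can therefore be replaced throughout by $\{1,\dots,T_{max}-1\}$. Pointwise convergence on this finite set is uniform, which gives the discrete-time result of [6, Appendix A.3].

Dropping the weights recovers [6, Theorem 1] as well; see Appendix A.2.

**Corollary 1 (Convergence of Time-Dependent Concordance).** *Under (R1),*

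$$
\widehat{\mathrm C}_n\overset{a.s.}{\longrightarrow}\mathbb P\big[S(T_1;Z_1)<S(T_1;Z_2)\,\big|\,T_1<T_2,\ T_1<T_{max},\ T_1<D_1\wedge D_2\big],
$$

*provided that the conditioning event has positive probability.*

### 2.3 Pointwise Convergence of the Weights

Faruk et al. [6, Remark 3] also consider monotone, right-continuous estimators that converge to $G$ at each fixed time, and state that such convergence is uniform. This can fail when $G$ has a jump. For example, take $T_{max}=2$ and, for $n\ge2$,

$$
G(t)=1-\tfrac12 I_{\{t\ge1\}},\qquad \widehat G_n(t)=1-\tfrac12 I_{\{t\ge1-1/n\}},\qquad t\in[0,2).
$$

Then $\widehat G_n\to G$ pointwise, while the uniform distance stays equal to $1/2$. The index nevertheless converges under the pointwise condition, as we prove in Appendix A.3.

**Theorem 2 (Convergence with Pointwise Consistent Weights).** *Let (R1–R2) hold and let $G$ and every $\widehat G_n$ belong to $\mathcal G_\epsilon$ for some $\epsilon>0$. If $\widehat G_n(t)\to G(t)$ a.s. for each $t\in[0,T_{max})$, then $\widehat{\mathrm C}^w_n\to\mathrm C$ a.s.*

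## 3 Discussion

A proof of Theorem 1 has to deal with two kinds of dependence: the weights depend on the whole sample, and different pairs share individuals. Table 1 shows how the three approaches do so. All of them also use the IPCW identity and take a quotient of limits.

**Table 1.** Ingredients of the three approaches.

| | Estimated weights | Overlapping pairs | Law of large numbers quoted |
|---|---|---|---|
| Faruk et al. [6] | Three covering-number conditions and dominated convergence | Symmetrisation to a U-process | Uniform law of Nolan and Pollard |
| Plug-in argument | Lower bound on $\widehat G_n$ and an additive error estimate | Symmetrisation to a U-statistic | Strong law for U-statistics |
| Appendix A.1 | Inequality (A3) | Counting pairs with a common index | None |

The plug-in argument is short only once the strong law for U-statistics is granted. The standard proofs of that law use martingales [12, 13] or, for bounded kernels, an exponential inequality [16]. One could instead prove the bounded case by moments and then estimate the plug-in error separately. Inequality (A3) makes that separate estimate unnecessary, since the estimated weights cost only the factors $(1\pm\eta_n)^{-2}$ in a comparison that is needed anyway. The inequality holds for each realisation of the data, so the dependence between $\widehat G_n$ and the sample plays no role.

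As in [6], the consistency of $\widehat G_n$ is a hypothesis, and the model is fixed independently of the test data. Uniform laws remain a natural tool when the risk score is fitted and evaluated on the same sample, as in Uno et al. [4]. In that case estimation changes the concordance indicators themselves, and a multiplicative comparison of weights does not control such changes.

## References

1. Cox DR. Regression models and life-tables. *J R Stat Soc Ser B.* 1972;34:187–220.
2. Harrell FE, Califf RM, Pryor DB, Lee KL, Rosati RA. Evaluating the yield of medical tests. *JAMA.* 1982;247:2543–2546.
3. Antolini L, Boracchi P, Biganzoli E. A time-dependent discrimination index for survival data. *Stat Med.* 2005;24:3927–3944.
4. Uno H, Cai T, Pencina MJ, D'Agostino RB, Wei LJ. On the C-statistics for evaluating overall adequacy of risk prediction procedures with censored survival data. *Stat Med.* 2011;30:1105–1117.
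5. Gerds TA, Kattan MW, Schumacher M, Yu C. Estimating a time-dependent concordance index for survival prediction models with covariate dependent censoring. *Stat Med.* 2013;32:2173–2184.
6. Faruk A, Palczewski J, Aivaliotis G. A new discrimination measure for assessing predictive performance of non-linear survival models. arXiv:2504.05630; 2025.
7. Nolan D, Pollard D. U-processes: rates of convergence. *Ann Stat.* 1987;15:780–799.
8. Ahuja K, van der Schaar M. Joint concordance index. arXiv:1810.11207; 2018.
9. Wang H, Bhattacharya R, Henao R, Wojdyla D, Hong C, Engelhard M. Towards fair predictions: group conditional concordance index to quantify fairness in time-to-event prognostication. arXiv:2606.16872; 2026.
10. Farahmand A, Lopez-Mendez M, Sadatsafavi M, Safari A, Lee TY. Robust decision curve analysis for survival risk prediction models in the presence of informative censoring. arXiv:2611.21953; 2026.
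11. Gandy A, Matcham TJ. A proper concordance index for time-varying risk. arXiv:2208.03213; 2022.
12. Hoeffding W. *The strong law of large numbers for U-statistics.* Institute of Statistics Mimeo Series No. 302. University of North Carolina; 1961.
13. Berk RH. Limiting behavior of posterior distributions when the model is incorrect. *Ann Math Stat.* 1966;37:51–58.
14. Chung KL. *A Course in Probability Theory.* 3rd ed. Academic Press; 2001.
15. Etemadi N. An elementary proof of the strong law of large numbers. *Z Wahrscheinlichkeitstheorie verw Gebiete.* 1981;55:119–122.
16. Hoeffding W. Probability inequalities for sums of bounded random variables. *J Am Stat Assoc.* 1963;58:13–30.

## Appendix A: Proofs of Convergence

### A.1 Convergence of Time-Dependent Uno's C-Index

*Proof of Theorem 1.* For $i\ne j$, let

$$
B_{ij}=\{T_i<T_j,\ T_i<T_{max}\},\qquad A_{ij}=B_{ij}\cap\{S(T_i;Z_i)<S(T_i;Z_j)\},
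$$

so that $\mathrm C=\mathbb P[A_{12}]/\mathbb P[B_{12}]$. Let $E$ stand for either $A$ or $B$, put $p=\mathbb P[E_{12}]$, and define, for a positive function $g$,

$$
V_n(g)=\sum_{i\ne j}^n I_{E_{ij}}\,I_{\{T_i<D_i\wedge D_j\}}\,g^{-2}(T_i). \tag{A1}
$$

Since $X_j=T_j\wedge D_j$, the sum $V_n(\widehat G_n)$ is the numerator of (3) when $E=A$ and the denominator when $E=B$. As $\mathbb P[B_{12}]>0$, it suffices to show that $V_n(\widehat G_n)/n^2\to p$ a.s.

Consider first $V_n(G)$, whose summands lie in $[0,\epsilon^{-2}]$. By (R1–R2), given the covariates and event times, $D_i$ and $D_j$ both exceed $T_i$ with probability $G^2(T_i)$. Hence every summand has mean $p$. Each summand shares an index with at most $4n$ summands, itself included, and is independent of the rest. Therefore

$$
\mathbb E\,V_n(G)=n(n-1)p,\qquad \operatorname{Var}V_n(G)\le4n^3\epsilon^{-4}.
$$

Taking $n=k^2$ and summing over $k$ gives

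$$
\mathbb E\sum_{k\ge1}\bigg(\frac{V_{k^2}(G)}{k^4}-\Big(1-\frac1{k^2}\Big)p\bigg)^2\le\sum_{k\ge1}\frac{4}{\epsilon^4k^2}<\infty. \tag{A2}
$$

The series under the expectation is thus finite a.s., so its terms tend to zero and $V_{k^2}(G)/k^4\to p$ a.s.

Now put $\eta_n=\epsilon^{-1}\sup_{[0,T_{max})}|\widehat G_n-G|$. Then $\eta_n\to0$ a.s., and $(1-\eta_n)G\le\widehat G_n\le(1+\eta_n)G$ on $[0,T_{max})$. The sum $V_n(g)$ is non-decreasing in $n$ and non-increasing in $g$. So, for $k=\lfloor\sqrt n\rfloor$ and as soon as $\eta_n<1$,

$$
\frac{V_{k^2}(G)}{(1+\eta_n)^2\,(k+1)^4}\ \le\ \frac{V_n(\widehat G_n)}{n^2}\ \le\ \frac{V_{(k+1)^2}(G)}{(1-\eta_n)^2\,k^4}. \tag{A3}
$$

Since $(k+1)/k\to1$, both bounds converge to $p$ a.s. ∎

### A.2 Convergence of Time-Dependent Concordance

*Proof of Corollary 1.* The numerator and the denominator of (2) are $V_n(1)$ with $E=A$ and $E=B$, respectively. The summand with indices $i,j$ lies in $[0,1]$, depends only on individuals $i$ and $j$, and has mean

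$$
q=\mathbb P\big[E_{12}\cap\{T_1<D_1\wedge D_2\}\big].
$$

Hence (A2) and (A3) hold with $q$ in place of $p$, the constant function $1$ in place of $G$ and $\widehat G_n$, and with $\epsilon=1$, $\eta_n=0$. It follows that $V_n(1)/n^2\to q$ a.s. The quotient of the two limits is the stated conditional probability. ∎

### A.3 Convergence with Pointwise Consistent Weights

This proof borrows the grid argument of the Glivenko–Cantelli theorem. It also uses the ordinary strong law: averages of bounded, independent and identically distributed random variables converge a.s. to their mean.

*Proof of Theorem 2.* Appendix A.1 with $\widehat G_n=G$ shows that $V_n(G)/n^2\to p$ a.s. It remains to prove that $|V_n(\widehat G_n)-V_n(G)|/n^2\to0$ a.s. Set $w=G^{-2}$ and $w_n=\widehat G_n^{-2}$ on $[0,T_{max})$, and $w(T_{max})=w_n(T_{max})=\epsilon^{-2}$. These functions are non-decreasing on $[0,T_{max}]$.

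Choose finite sets $Q_1\subset Q_2\subset\cdots\subset[0,T_{max}]$, each containing $0$ and $T_{max}$, whose union is dense and contains the countably many discontinuities of $w$. For $t<T_{max}$, let $l_m(t)\le t\le r_m(t)$ be the nearest points of $Q_m$ on either side, both equal to $t$ if $t\in Q_m$. Define

$$
d_m(t)=w(r_m(t))-w(l_m(t)),
$$

and put $d_m(t)=0$ for $t\ge T_{max}$. Then $0\le d_m\le\epsilon^{-2}$. Moreover, $d_m\to0$ pointwise, because every $t<T_{max}$ either lies in $Q_m$ for all large $m$ or is a continuity point of $w$.

Let $\Delta_{n,m}=\max_{Q_m}|w_n-w|$. Since $Q_m$ is finite, $\Delta_{n,m}\to0$ a.s. as $n\to\infty$. For $t<T_{max}$, monotonicity gives

$$
w(l_m(t))-\Delta_{n,m}\le w_n(t)\le w(r_m(t))+\Delta_{n,m},
$$

and so $|w_n(t)-w(t)|\le d_m(t)+\Delta_{n,m}$. Each $i$ is the first index of fewer than $n$ terms in (A1), whence

$$
\frac{|V_n(\widehat G_n)-V_n(G)|}{n^2}\le\frac1n\sum_{i=1}^n d_m(T_i)+\Delta_{n,m}.
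$$

With probability one, for every $m$, the right-hand side converges to $\mathbb E\,d_m(T_1)$ as $n\to\infty$. By dominated convergence, $\mathbb E\,d_m(T_1)\to0$ as $m\to\infty$. The left-hand side therefore tends to zero a.s. ∎
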